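# The Roundness of Optimal Clusters in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The *Distributed Clustering Algorithm* (DCA) divides a cluster when its *roundness* falls too far below that of a ball. This paper asks how round the clusters are when the data are homogeneous and the prototypes are placed as well as possible. The answer is given in the limit of high dimension $d$. For every periodic set of prototypes whose mean squared error is within a factor $1+o(1/d)$ of the optimum, all but a vanishing fraction of the clusters have $1-(\kappa+o(1))/d$ times the roundness of a ball. Here $\kappa=1-\gamma+\log(\pi^2/12)=0.2273\ldots$ and $\gamma$ is Euler's constant. The reason is that such a set, seen from a typical example, has in the limit the nearest-neighbour statistics of a Poisson process. The proof also shows that Zador's random coding bound for the error is exact up to a factor $1+o(1/d)$.

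## 1 Introduction

The DCA of Hulth and Grenholm (1998) represents data by *prototypes*. Each example is assigned to the closest prototype, and the examples assigned to one prototype form its *cluster*. The shape of a cluster is summarised by a number called roundness, which is computed from the distances between examples and is largest for a ball. A prototype is split when the roundness of its cluster is below a threshold.

Where should this threshold be put? Take as an example a region in which the data are spread evenly, so that there is no structure to discover. The clusters there are Voronoi cells. They fill the region and hence cannot all be balls. Adding prototypes makes them smaller, but roundness does not depend on size. If the threshold is above the roundness of well-placed cells, the test will ask for more prototypes however many there already are.

The relevant reference value is therefore the roundness of the cells in an optimal clustering of homogeneous data. This looks hard to obtain, since the optimal arrangement of prototypes is not known in high dimensions.

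It turns out that the arrangement is not needed. We show that, as the dimension grows, every nearly optimal periodic arrangement looks the same from a typical example. The distances to the closest prototypes are distributed as if the prototypes had been scattered at random, and the directions to them are orthogonal. This holds inside almost every individual cluster, and it determines the leading term of the loss in roundness. The same value is obtained for any continuous positive density on a cube, if the prototypes are optimal and sufficiently many.

The results are stated in section 2 and proved in appendices A and B.

## 2 The Setting

The dimension is $d\ge 3$, the volume of the unit ball is $\omega_d$, and $\gamma=0.5772\ldots$ is Euler's constant. Limits refer to $d\to\infty$, possibly along a subsequence, unless something else is said.

### 2.1 Defining *roundness*

If $x$ and $y$ are independent examples from a cluster, its roundness is

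$$\frac{\left(E|x-y|^{2-d}\right)^{1/(2-d)}}{\left(E|x-y|^2\right)^{1/2}}. \tag{1}$$

For the unit ball both expectations equal $2d/(d+2)$. The *relative roundness* $\rho$ of a cluster is (1) divided by its value for a ball. Exact expectations are used throughout, in place of the sliding averages of the DCA.

### 2.2 Defining *efficient*

Homogeneous data are modelled by Lebesgue measure. The set of prototypes $P\subset\mathbb R^d$ is *periodic*, i.e. a union of $N$ cosets of a lattice. Neither the lattice nor $N$ is restricted. This includes uniform data in a cube, since prototypes inside a cube can be reflected in its faces without changing their clusters.

We scale $P$ so that its Voronoi cells $K_p$ have mean volume $\omega_d$. If $X$ is uniformly distributed modulo the lattice, the *error* of $P$ is

$$D(P)=E\min_{p\in P}|X-p|^2. \tag{2}$$

The update rule of the DCA is a stochastic gradient step for this error. Let $D_d$ be the infimum of $D(P)$ in dimension $d$. The bounds of Zador (1982) read

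$$\frac{d}{d+2}\le D_d\le\Gamma\left(1+\frac2d\right)=1-\frac{2\gamma}{d}+O(d^{-2}). \tag{3}$$

A sequence of periodic sets in growing dimensions is called *efficient* if $D(P)=D_d+o(1/d)$.

### 2.3 The Results

1. **The error** (Theorem 1). We have $D_d=1-(2\gamma+o(1))/d$.

2. **The view from an example** (Theorem 2). For an efficient sequence, the $d$th powers of the distances from $X$ to any fixed number of closest prototypes converge to the first points of a unit Poisson process. The directions to these prototypes become orthogonal. All but a vanishing fraction of the cells have volume $(1+o(1))\omega_d$.

3. **The roundness** (Theorem 3). For an efficient sequence, all but a vanishing fraction of the cells satisfy

$$\rho=1-\frac{\kappa+o(1)}{d},\qquad \kappa=1-\gamma+\log\frac{\pi^2}{12}=0.2273\ldots \tag{4}$$

4. **Other distributions** (Theorem 4). Formula (4) also holds for the cluster of a typical example from a continuous positive density on the unit cube. Here the prototypes must be optimal, and their number large enough in terms of the dimension and the density.

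Suppose the threshold is $1-c/d$ times the roundness of a ball. Along an efficient sequence, almost all clusters then fail the test if $c<\kappa$, and almost all pass it if $c>\kappa$.

## 3 Examples

### 3.1 A Cubic Grid

The cells are cubes of side $s=\omega_d^{1/d}\sim\sqrt{2\pi e/d}$. The error $ds^2/12$ tends to $\pi e/6$, so the grid is not efficient. In formula (18) below we have $g_p(t)\ge 1-t/s$. Together with the Riesz rearrangement inequality, this places $E|x-y|^{2-d}$ between a constant times $1/d$ and $2$. Hence $\rho\to\sqrt{6/(\pi e)}\approx0.84$. Some condition on the placement is thus necessary for (4).

### 3.2 Random Prototypes

Let the prototypes be independent and uniform on a large cubic torus. As the torus grows, the mean error tends to $\Gamma(1+2/d)$. By Theorem 1 and Markov's inequality, typical outcomes on large enough tori form an efficient sequence.

### 3.3 Lattices

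Two published facts are used here. Consider a Haar-random affine lattice of density one and a ball of volume $v$. The ball is empty with probability at most $1/(1+v)$ (Athreya, 2015). For fixed $v$, the number of points in it converges to the Poisson distribution with mean $v$ as $d\to\infty$ (Alam et al., 2024).

By dominated convergence, the mean error of a random lattice is then $1-(2\gamma+o(1))/d$. Efficient sequences of lattices therefore exist. Their cells are congruent and their prototypes are centroids. For $c>\kappa$ and large $d$ they give arrangements in which *every* cluster passes the test.

## 4 Comparison with Other Results

The closest earlier work is listed below, together with the ideas borrowed from it.

**Bounds for vector quantizers.** The two sides of (3) differ at order $1/d$, which is the order that matters for roundness. Conway and Sloane (1985) proposed a stronger lower bound without proving it. Zamir and Feder (1996) showed that lattices reach the lower bound in (3) up to a factor $1+o(1)$, and Ordentlich (2025) improved this to $1+O(1/d)$. Theorem 1 determines the term of order $1/d$. The error alone does not determine the numerator of (1), for which Theorem 2 is needed.

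**Partial coverings.** Erdős et al. (1964) showed that equal balls of total density one leave a fixed fraction of high-dimensional space uncovered. Hoehner and Kur (2025) obtained the sharp covered fraction $1-1/e$ for antipodal families of caps on a sphere, in a range of cap sizes. Theorem 1 contains the corresponding bound in Euclidean space, with no symmetry assumption.

**Gaussian correlation inequalities.** Lemma 1 is a one-sided relative of the inequality of Šidák (1967). Szarek and Werner (1999) and Nakamura and Tsuji (2025) replaced symmetry by a condition on barycentres. Centring half-spaces by an exponential tilt appears in the work of Mulgund (2026) on Gaussian maxima. These ideas are used here, and the lower bound (6) is close to those results. The additional steps are the comparison of two nested systems and the analysis of near equality in Lemma 2.

**The shape of optimal cells.** Gersho (1979) conjectured that in each dimension most optimal cells are asymptotically congruent. Theorems 2 and 3 show that, for large $d$, they at least share their volume, second moment and roundness. For Poisson prototypes, the concentration of the cell volume is known (Alishahi and Sharifitabar, 2008). Theorem 2 derives the Poisson behaviour from near optimality alone. It is in the spirit of the decorrelation principle that Torquato and Stillinger (2006) proposed for packings.

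**Gaussian extremes.** The function (20) is that of Hüsler and Reiss (1989), and $g(t)$ is a concurrence probability in the sense of Dombry et al. (2018). Its integral turns out to be a variance. This is an instance of the relation between fluctuations and chaos described by Chatterjee (2014).

## 5 Discussion

The clusters of an efficient sequence do not approach balls. By Theorem 2, a fraction $1/e+o(1)$ of a typical cell lies outside the ball of equal volume around its prototype. This raises the denominator of (1), which accounts for the term $1-\gamma$ in $\kappa$. It also makes close pairs of examples rarer, which gives the negative term $\log(\pi^2/12)$ and recovers almost half of the loss.

The results have some limitations.

**Fixed dimensions.** No rate of convergence is proved, so (4) should not be read as a numerical rule for small $d$.

**Local optima.** The DCA is not shown to reach an efficient arrangement. It also remains open whether an inefficient arrangement can have all its cells rounder than (4).

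**Other exponents.** Hulth and Grenholm also suggest the exponent $1$ in place of $2-d$. That version is not treated here.

## A Rare Half-Spaces

When an example is disturbed by a small Gaussian noise, the event that it comes close to a given prototype is almost a half-space. This appendix shows that rare Gaussian half-spaces can hardly cover more than independent events would. If they cover that much, they behave like independent events.

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\Psi=1-\Phi$. A *system* consists of finitely many unit vectors $n_i$ and *heights* $h_i\in[H,\infty]$, where $H\ge2$. Put

$$C(h)=\{z:n_i\cdot z\le h_i\text{ for all }i\},\qquad \lambda(h)=\sum_i\Psi(h_i),$$

$$q(h)=\Pr(Z\in C(h)),\qquad m(h)=\inf_{y\in\mathbb R^d}E\left[e^{y\cdot Z};\,Z\in C(h)\right].$$

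The infimum is attained, because $C(h)$ contains a neighbourhood of the origin. Taking $y=0$ gives $m(h)\le q(h)$.

**Lemma 1** *There is a function $\varepsilon(H)$, independent of the dimension and the system and tending to $0$ as $H\to\infty$, such that $h'\ge h$ implies*

$$m(h')\le m(h)\exp\big((1+\varepsilon(H))(\lambda(h)-\lambda(h'))\big). \tag{5}$$

*In particular,*

$$q(h)\ge e^{-(1+\varepsilon(H))\lambda(h)}\ge e^{-\lambda(h)}-\varepsilon(H). \tag{6}$$

**Proof** It is enough to raise one height, from $b$ to $b'$. Let $n$ be its unit vector, let $C$ be the intersection of the other half-spaces, and let $y$ attain $m(h)$. By Prékopa's theorem the function

$$r(s)=E\left[e^{y\cdot Z}1_C(Z)\mid n\cdot Z=s\right]/m(h)$$

is log-concave on $\mathbb R$. The definition of $m(h)$ and the minimality of $y$ give

$$\int_{-\infty}^b r\varphi\,ds=1,\qquad\int_{-\infty}^b s\,r\varphi\,ds=0. \tag{7}$$

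The log-linear function $r_0(s)=e^{as-a^2/2}/\Phi(b-a)$ also satisfies (7) if $a=\varphi(b-a)/\Phi(b-a)$. Since $b\ge2$, this equation has a root $a\in(0,1)$, and then $a\le2\varphi(b-1)$.

We claim that $r\le r_0$ on $(b,\infty)$. Otherwise the interval $\{r>r_0\}$ contains a point beyond $b$. By (7) its left end is finite. Let $s_0$ be the smaller of this end and $b$. Then $(r-r_0)(s-s_0)\ge0$ on $(-\infty,b)$, while its integral against $\varphi$ is zero. So $r=r_0$ almost everywhere on $(-\infty,b)$. Concavity of $\log(r/r_0)$ now gives $r\le r_0$ everywhere, a contradiction.

Use the same $y$ for $h'$. Since $r_0$ is increasing, its $\varphi$-average over $(b,b')$ is at most that over $(b,\infty)$. Hence

$$\frac{m(h')}{m(h)}\le1+\int_b^{b'}r_0\varphi\,ds\le1+\frac{\Psi(b-a)}{\Psi(b)\Phi(b-a)}\big(\Psi(b)-\Psi(b')\big).$$

The last fraction tends to $1$ as $b\to\infty$, because $\Psi(b-a)\le e^{a(b+1)}\Psi(b)$. This proves (5). If all $h_i'=\infty$ then $m(h')=1$, which gives (6). □

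We shall twice use the following case of near equality in Jensen's inequality. If $W\ge0$ runs through random variables with bounded means, then

$$Ee^{-W}\le e^{-EW}+o(1)\quad\text{implies}\quad E|W-EW|\to0. \tag{8}$$

Indeed, $e^{-w}$ exceeds its tangent at $EW$ by at least a constant times $\min(|w-EW|,|w-EW|^2)$.

**Lemma 2** *Consider a sequence of systems with $H\to\infty$, with $\lambda(h)$ bounded, and with $q(h)-e^{-\lambda(h)}\to0$. Then*

$$\sup_{h'\ge h}\left|q(h')-e^{-\lambda(h')}\right|\to0, \tag{9}$$

$$\sup_{|\xi|=1}\sum_i\Psi(h_i)\,|n_i\cdot\xi|\to0. \tag{10}$$

**Proof** Take any sequence of unit vectors $\xi$. Write $G=\xi\cdot Z$, $c_i=n_i\cdot\xi$ and $\lambda=\lambda(h)$, and put

$$\pi_i(s)=\Pr(n_i\cdot Z>h_i\mid G=s),\qquad L(s)=\sum_i\pi_i(s).$$

For $|s|\le H/2$ we have $\pi_i(s)=\Psi\big((h_i-c_is)/\sqrt{1-c_i^2}\big)$, read as $0$ if $|c_i|=1$. On this interval each $\pi_i$ is convex and monotone, and the section of $C(h)$ at $G=s$ is given by a system with heights at least $H/2$.

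Applying (6) to these sections gives $q(h)\ge Ee^{-L(G)}-o(1)$. Since $EL(G)=\lambda$, (8) shows that $E|L(G)-\lambda|\to0$. By convexity, $L-\lambda\to0$ uniformly on bounded intervals.

Let $L_+$ be the sum of the terms with $c_i\ge0$. For fixed $A$, the second difference $L_+(A)-2L_+(0)+L_+(-A)$ is at most that of $L$, and so tends to zero. Thus $L_+(A)-L_+(0)\le\lambda+o(1)$. For $0<B<A$, convexity gives

$$L_+(B)-L_+(-B)\le2\big(L_+(B)-L_+(0)\big)\le\frac{2B}{A}(\lambda+o(1)).$$

Here $A$ is arbitrary, and the terms with $c_i<0$ are treated in the same way. Therefore, for every fixed $B$,

$$\sum_i|\pi_i(B)-\pi_i(-B)|\to0. \tag{11}$$

Since $\Psi(h_i)=E\pi_i(G)$, it follows that

$$\sum_i|\Psi(h_i)-\pi_i(0)|\le o(1)+E\big[L(G)+L(0);|G|>B\big]\le2\lambda\Pr(|G|>B)+o(1).$$

The left side thus tends to zero. Also $|\pi_i(1)-\pi_i(-1)|\ge|c_i|\pi_i(0)$, because $\varphi\ge\Psi$ on $[1,\infty)$. Together with (11), this proves (10).

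Now take any sequence $h'\ge h$. Choose $\xi$ so that the vector attaining $m(h')$ is $y=|y|\xi$, and put $k(s)=\Pr(Z\in C(h')\mid G=s)$. Two sections with $s\in[-B,B]$ differ by at most one slab for each $i$. Raising a height moves its slab outwards and lowers its probability. So the oscillation of $k$ on $[-B,B]$ is at most the sum in (11). Since $E[e^{|y|G};|G|\le B]\ge\Pr(|G|\le B)$, we obtain

$$m(h')=E\left[e^{|y|G}k(G)\right]\ge q(h')-\Pr(|G|>B)-o(1).$$

As $B$ is arbitrary, $q(h')\le m(h')+o(1)$. By (5) and $m(h)\le q(h)$, this is at most $e^{-\lambda(h')}+o(1)$. The opposite inequality is (6). □

Inequality (6) and Lemma 2 also hold for countable systems with $\lambda(h)<\infty$. To see this, discard half-spaces whose contribution to $\lambda(h)$ is arbitrarily small.

## B Limiting Roundness

Let $P$ and $X$ be as in section 2.2. Put

$$u_p(x)=\frac d2\left(|x-p|^2-1\right),\qquad U=\min_{p\in P}u_p(X),$$

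so that $D(P)=1+2EU/d$. By the choice of scale,

$$E\,\#\{p:u_p(X)\le u\}=(1+2u/d)_+^{d/2}\le e^u. \tag{12}$$

Let $\tau_1<\tau_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. The variable $\log\tau_1$ exceeds $u$ with probability $\exp(-e^u)$. Its mean is $-\gamma$ and its variance is $\pi^2/6$.

**Theorem 1** *For every sequence of periodic sets and every real $u$,*

$$\liminf\Pr(U>u)\ge\exp(-e^u). \tag{13}$$

*Consequently $D_d=1-(2\gamma+o(1))/d$. Along an efficient sequence, $U$ is uniformly integrable and converges in distribution to $\log\tau_1$.*

**Proof 1** Generate the example as $X=Y+TZ/d$, where $Y$ is uniform modulo the lattice and $Z$ is an independent standard Gaussian vector. Put $r_p=|p-Y|$, $n_p=(p-Y)/r_p$ and

$$\tilde u_p=u_p(Y)-Tr_p\,n_p\cdot Z+T^2/2.$$

The difference $u_p(X)-\tilde u_p=\frac12T^2(|Z|^2/d-1)$ is the same for all $p$. Given $Y$, the event $\tilde u_p<u$ is the half-space

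$$n_p\cdot Z>h_p(u),\qquad h_p(u)=\frac{u_p(Y)+T^2/2-u}{Tr_p}.$$

Let $\lambda_u$ and $q_u$ be the values of $\lambda$ and $q$ for this system. They are functions of $Y$.

We first compute $E\lambda_u$ for fixed $T$ and large $d$. The distances $r_p$ have mean counting function $r^d$. With $G=n_p\cdot Z$ and $b=1+(2u-T^2)/d$, the event $\tilde u_p<u$ means that $r_p<TG/d+\sqrt{b+T^2G^2/d^2}$. By dominated convergence,

$$E\lambda_u=b^{d/2}\,E\exp\left(d\operatorname{arsinh}\frac{TG}{d\sqrt b}\right)\to e^{u-T^2/2}Ee^{TG}=e^u. \tag{14}$$

From now on let $T\to\infty$ so slowly that $T^4/d\to0$ and that $E\lambda_u\to e^u$ for all rational $u$. By monotonicity the latter then holds for all $u$. Also $u_p(X)-\tilde u_p\to0$ in probability.

By (12), with probability at least $1-e^{-T}$ all $u_p(Y)$ exceed $-T$. In that case $h_p(u)\ge T/5$ for all $p$, if $u$ is fixed and $d$ is large. For $r_p\le2$ this is clear, and for $r_p>2$ it follows from $u_p(Y)\ge3dr_p/4$. On this event, (6) gives

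$$q_u\ge e^{-\lambda_u}-\varepsilon(T/5). \tag{15}$$

By Jensen's inequality and (14), $\liminf Eq_u\ge\exp(-e^u)$. This proves (13).

The negative part of $U$ is uniformly integrable by (12). Fatou's lemma and (13) therefore give $\liminf EU\ge-\gamma$. With the upper bound in (3), this gives the stated value of $D_d$.

Along an efficient sequence $EU\to-\gamma$, so $U$ is tight. Every limit law dominates that of $\log\tau_1$ and has mean at most $-\gamma$, so the two laws are equal. Convergence of the means then gives uniform integrability. □

To describe the view from $X$, list the prototypes $p_1,p_2,\ldots$ by increasing distance. Let $Z'$ be a further independent standard Gaussian vector, and put

$$\eta_j=(X-p_j)\cdot Z',\qquad W_k=\big(u_{p_j}(X),\eta_j\big)_{j\le k},\qquad W_k^*=(\log\tau_j,G_j)_{j\le k}.$$

Here the $G_j$ are standard normal, independent of each other and of the $\tau_j$.

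Write $E_p$ for integration over $X\in K_p$ with respect to $dx/\omega_d$, together with expectation over $Z'$. Then $v_p=E_p1$ is the volume of $K_p$ relative to the mean. Averages $N^{-1}\sum_p$ are taken over one period, so that $E=N^{-1}\sum_pE_p$.

**Theorem 2** *Let $k$ be fixed, and let $F$ be a bounded Borel function on $\mathbb R^{2k}$ that is continuous almost everywhere. Along an efficient sequence,*

$$\frac1N\sum_p\big|E_pF(W_k)-EF(W_k^*)\big|\to0. \tag{16}$$

*In particular $N^{-1}\sum_p|v_p-1|\to0$, the vector $(|X-p_j|^d)_{j\le k}$ converges in distribution to $(\tau_j)_{j\le k}$, and $(X-p_i)\cdot(X-p_j)\to0$ in probability for fixed $i\ne j$.*

**Proof 2** Let $Q$ be the union of a fraction $\theta$ of the cosets of $P$. It suffices to show, for every sequence of such subsets, that

$$E[F(W_k);\,p_1\in Q]-\theta\,EF(W_k^*)\to0, \tag{17}$$

since $Q$ can be chosen according to the signs of the differences in (16). We may pass to subsequences and assume that $\theta\to\theta_*$.

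Keep the notation of Proof 1. By Theorem 1, $Eq_u\to\exp(-e^u)$. From (14), (15) and (8) it follows that $\lambda_u\to e^u$ in $L^1$ and that $q_u-e^{-\lambda_u}\to0$ in probability. So the hypotheses of Lemma 2 hold in probability for the system $h(u)$, and hence so do its conclusions.

Consider the marked points

$$\chi_p=(\tilde u_p,\zeta_p,1_Q(p)),\qquad\zeta_p=-n_p\cdot Z',$$

and let $\Lambda$ be their conditional mean measure given $(Y,Z')$. Let $\psi\ge0$ be a function of such a point, nonincreasing in the first coordinate and zero when this is at least $u$.

Introduce independent unit exponential variables $e_p$. Then $\exp(-\sum_p\psi(\chi_p))$ is the conditional probability that $\psi(\chi_p)\le e_p$ for all $p$. Given $Y$, $Z'$ and the $e_p$, this event is $Z\in C(h')$ for some $h'\ge h(u)$, up to a null set. By (9) its probability is $e^{-\lambda(h')}+o(1)$.

As a function of the $e_p$, the quantity $\lambda(h')$ is a sum of independent terms. Its mean is $\int(1-e^{-\psi})\,d\Lambda$. Its variance is at most $\sum_p\Psi(h_p(u))^2$, which tends to zero in probability. Therefore

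$$E\exp\Big(-\sum_p\psi(\chi_p)\Big)=E\exp\Big(-\int(1-e^{-\psi})\,d\Lambda\Big)+o(1).$$

Next we identify $\Lambda$. The mass it gives to $(-\infty,u]\times(-\infty,c]\times\{0,1\}$ is $\sum_p\Psi(h_p(u))1_{\{\zeta_p\le c\}}$. Given $Y$, this has mean $\lambda_u\Phi(c)$. The Hermite expansion bounds the covariance of two of the indicators by $|n_p\cdot n_{p'}|$, so the conditional variance tends to zero in probability by (10). Hence the projection of $\Lambda$ on the first two coordinates converges in probability to

$$\nu=e^u\,du\;\varphi(\zeta)\,d\zeta.$$

Along a subsequence, $\Lambda$ thus converges in distribution, and the part of the limit with mark $1$ is $\beta\nu$ for a random function $0\le\beta\le1$. The set $(-\infty,u]\times(-\infty,c]\times\{1\}$ has expected mass $\theta\,\Phi(c)E\lambda_u$, and its mass is dominated by the uniformly integrable $\lambda_u$. So $E\beta=\theta_*$ almost everywhere.

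Now let $\psi$ run through the nonnegative combinations of indicators of sets $(-\infty,u]\times(-\infty,c]\times\{i\}$. The joint Laplace transforms of the counts in these sets converge to those of the following process. Take a Poisson process with mean measure $\nu$, independent of $\beta$, and give each point the mark $1$ with probability equal to the value of $\beta$ there. Hence the $k$ points $\chi_p$ with smallest first coordinate converge to the corresponding points of this process. Without marks these have the law of $W_k^*$. Given $W_k^*$, the first of them has mark $1$ with probability $\theta_*$.

Finally, $\tilde u_p$ and $u_p(X)$ order the prototypes in the same way, and their difference tends to zero. Moreover $\eta_j=r_{p_j}\zeta_{p_j}+TZ\cdot Z'/d$. Here $r_{p_j}\to1$, because $|X-p_j|\to1$ and $|X-Y|\to0$ in probability. This proves (17).

The statements on volumes and distances follow from (16). For the directions, put $c=(X-p_i)\cdot(X-p_j)$. Integration over $Z'$ gives

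$$E[\cos\eta_i\cos\eta_j]=E\left[e^{-(|X-p_i|^2+|X-p_j|^2)/2}\cosh c\right].$$

The left side tends to $1/e$ by (16), and the exponential tends to $1/e$ in probability. So $c\to0$ in probability. □

**Theorem 3** *Along an efficient sequence, all cells except a fraction tending to zero, by number and by volume, satisfy*

$$E|x-y|^2=2-\frac{4\gamma+o(1)}d,\qquad E|x-y|^{2-d}=\frac{\pi^2}6+o(1),$$

*where $x$ and $y$ are independent and uniform in the cell. Their relative roundness is given by (4).*

**Proof 3** By Theorem 2, fractions by number and by volume differ by $o(1)$, and almost all cells have $v_p=1+o(1)$.

We begin with the second moment. If $\bar p$ is the centroid of $K_p$, then

$$E|x-y|^2=2\left(1+\frac2d\,\frac{E_pU}{v_p}-|\bar p-p|^2\right).$$

Since $U$ is uniformly integrable, (16) gives $N^{-1}\sum_p|E_pU+\gamma|\to0$. Moving every prototype to its centroid lowers the error by at least $N^{-1}\sum_pv_p|\bar p-p|^2$, so efficiency makes this average $o(1/d)$. The first formula follows from Markov's inequality.

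We turn to the negative moment. Put

$$g_p(t)=\frac1{\omega_d}\int_{K_p}\Pr(x+tZ'/d\in K_p)\,dx.$$

If $\varphi_\sigma$ is the density of $\sigma Z'$, then $\int_0^\infty\sigma\varphi_\sigma(z)\,d\sigma=|z|^{2-d}/(d(d-2)\omega_d)$. Consequently

$$E|x-y|^{2-d}=\frac{d-2}{d\,v_p^2}\int_0^\infty t\,g_p(t)\,dt. \tag{18}$$

Fix $t>0$. The point $X'=X+tZ'/d$ lies in the cell of $X$ exactly when $j=1$ minimises $u_{p_j}(X)+t\eta_j$. Let $g(t)$ be the probability that $j=1$ minimises $\log\tau_j+tG_j$. We claim that

$$\frac1N\sum_p|g_p(t)-g(t)|\to0. \tag{19}$$

If both minima are restricted to $j\le k$, this is (16). To remove the restriction, let $p'$ be the prototype closest to $X'$. The pair $(X',-Z')$ has the same law as $(X,Z')$. So $u_{p'}(X)$ has the law of $u_{p_1}(X')=U+t\eta_1+t^2|Z'|^2/(2d)$, which is tight. By (12),

$$\Pr(p'\notin\{p_1,\ldots,p_k\})\le\Pr(u_{p'}(X)>A)+e^A/k.$$

This is small uniformly in $d$ if first $A$ and then $k$ is taken large, and (19) follows.

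To integrate (19), suppose that $v_p\le2$ and $d\ge4$. Let $B$ be a ball of volume $2\omega_d$, whose radius $R$ satisfies $R^2\le2$. The set $B\cap(B+z)$ lies in a ball of squared radius $(R^2-|z|^2/4)_+$, so its volume is at most $2\omega_de^{-d|z|^2/16}$. The Riesz rearrangement inequality now gives

$$g_p(t)\le2\left(1+\frac{t^2}{8d}\right)^{-d/2}\le2\left(1+\frac{t^2}{32}\right)^{-2}.$$

By (19) the last bound also holds for $g$. Dominated convergence and Markov's inequality show that (18) equals $\int_0^\infty t\,g(t)\,dt+o(1)$ for almost all cells.

It remains to evaluate this integral. The points $(\log\tau_j,\ \log\tau_j+tG_j+t^2/2)$ form a Poisson process in the plane with density

$$\nu_t(a,b)=\frac{e^a}{t}\,\varphi\left(\frac t2+\frac{a-b}t\right),$$

which is symmetric in $a$ and $b$. The mean number of points $(a',b')$ with $a'\le a$ or $b'\le b$ is

$$V_t(a,b)=e^a\,\Phi\left(\frac t2+\frac{a-b}t\right)+e^b\,\Phi\left(\frac t2+\frac{b-a}t\right). \tag{20}$$

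The two terms correspond to the two signs of $(b'-b)-(a'-a)$.

The number $g(t)$ is the probability that one point is smallest in both coordinates. By the Mecke formula, $g(t)=\iint\nu_te^{-V_t}\,da\,db$. Differentiating (20) and using the symmetry of $\nu_t$ gives $\partial_tV_t=t\nu_t$. As $t$ goes from $0$ to $\infty$, $V_t$ increases from $\max(e^a,e^b)$ to $e^a+e^b$. Hence

$$\int_0^\infty t\,g(t)\,dt=\iint\left(e^{-\max(e^a,e^b)}-e^{-e^a}e^{-e^b}\right)da\,db=\operatorname{Var}(\log\tau_1)=\frac{\pi^2}6,$$

by Hoeffding's covariance formula.

Dividing both moments by their value $2d/(d+2)$ for the unit ball, we obtain

$$\log\rho=-\frac{\log(\pi^2/12)+o(1)}{d-2}-\frac{1-\gamma+o(1)}{d}=-\frac{\kappa+o(1)}d.\qquad□$$

**Theorem 4** *For every $\epsilon>0$ there is a $d_0$ with the following property. Let $d\ge d_0$, let $f$ be a continuous, strictly positive probability density on $[0,1]^d$, and let $N\ge N_0(d,f,\epsilon)$ prototypes minimise the mean squared distance from an example to its prototype. Then, with probability at least $1-\epsilon$, an example belongs to a cluster with $|d(1-\rho)-\kappa|\le\epsilon$.*

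**Proof 4** Theorem 3 holds for all efficient sequences. So there are $\delta>0$ and $d_0$ such that, if $d\ge d_0$ and $D(P)\le D_d+\delta/d$, the cells with $|d(1-\rho)-\kappa|\le\epsilon/2$ fill at least $1-\epsilon/4$ of the volume. Fix such a $d$ and a density $f$. In the rest of the proof, limits refer to $N\to\infty$.

Let $M_N$ be the minimal mean squared distance. Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2) states that $N^{2/d}M_N$ converges to $\|f\|_{d/(d+2)}$ times the limit for uniform data in the cube. Restricting finely scaled periodic sets to the cube bounds the latter by $\omega_d^{-2/d}D_d$. Thus

$$(\omega_dN)^{2/d}M_N\le D_d\|f\|_{d/(d+2)}+o(1). \tag{21}$$

Every point of the cube is within $O(N^{-1/d})$ of a prototype (compare Gruber, 2004). Indeed, at least half of the clusters have probability at most $2/N$, and two of their prototypes are within $O(N^{-1/d})$ of each other. Optimal prototypes are centroids, so deleting one of these two costs $O(N^{-1-2/d})$. Reinserting it at distance $r$ from all the original prototypes gains at least a constant times $r^{d+2}$. Optimality forces $r=O(N^{-1/d})$.

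Divide the cube into equal cubes $C_j$ on which $f_j\le f\le(1+\alpha)f_j$ for constants $f_j$. Let $N_j$ prototypes lie in the interior of $C_j$, and let $P_j$ be the periodic set obtained from them by reflection. Every point of $C_j$ is within $O(N^{-1/d})$ of $P_j$. Outside a boundary layer of width $O(N^{-1/d})$, the cells of $P_j$ are the original cells. With $|C_j|$ denoting volume, we get

$$(\omega_dN)^{2/d}M_N\ge\sum_jw_jD(P_j)-o(1),\qquad w_j=f_j|C_j|\left(\frac{N|C_j|}{N_j}\right)^{2/d}.$$

Hölder's inequality gives $\sum_jw_j\ge\|f\|_{d/(d+2)}/(1+\alpha)$. Since $D_d\|f\|_{d/(d+2)}\le1$, comparison with (21) yields

$$\sum_jw_j\big(D(P_j)-D_d\big)\le\alpha+o(1).$$

The cubes with $N_j>AN|C_j|$ have total volume at most $1/A$. Among the others, those with $D(P_j)>D_d+\delta/d$ have total probability at most $(1+\alpha)A^{2/d}(d/\delta)(\alpha+o(1))$. Choose $A$ large and then $\alpha$ small, so that these two classes together have probability below $\epsilon/4$.

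In the remaining cubes the first paragraph applies. The boundary layers have probability $o(1)$. Finally, weighting a cell by $f$ changes each expectation in (1) by a factor between $(1+\alpha)^{-2}$ and $(1+\alpha)^2$. For small enough $\alpha$ this changes $d(1-\rho)$ by at most $\epsilon/2$, and the theorem follows. □
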